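\documentclass[twoside,12pt]{article}

\usepackage{times,amsmath,amssymb,amsthm,cite}

\newcommand{\subj}[1]{\par\noindent{\bf AMS Subject Classifications: }#1.}
\newcommand{\keyw}[1]{\par\noindent{\bf Keywords: }#1.}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ff}{\mathbf{f}}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}


\begin{document}

\title{\Large\bf Optimal Time Scales for Delta-nabla\\ Composition Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

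\maketitle

\begin{abstract}
We minimize a composition of delta and nabla integrals with respect to both
the trajectory and the time scale, which may be any closed set with given end
points. Under monotonicity, convexity and growth assumptions, we prove that
solutions exist and that, for a $C^2$-open and dense set of smooth integrands,
every optimal time scale is a finite union of intervals, points and
asymptotically geometric sequences. The ratios are given by an explicit formula.
For analytic integrands, under a Legendre condition and a nondegeneracy
condition, we classify all the ways in which optimal times accumulate.
Examples show that geometric sequences can occur stably,
and that the nondegeneracy condition is needed.
\end{abstract}

\subj{26E70, 49J05, 49K05, 49N60}

\keyw{calculus of variations, composition functionals, optimal time scales,
quantum calculus, generic properties}

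% ------------------------------------------------

\section{Introduction}

This paper is about variational problems in which the time scale $\T$ is one of
the unknowns. The quantity to be minimized is the delta-nabla composition functional
\begin{multline}
\label{functional}
\cL(\T,x)=H\left(\int_a^b f_1(t,x^\sigma,x^\Delta)\Delta t,\ldots,
\int_a^b f_k(t,x^\sigma,x^\Delta)\Delta t,\right.\\
\left.\int_a^b f_{k+1}(t,x^\rho,x^\nabla)\nabla t,\ldots,
\int_a^b f_{N}(t,x^\rho,x^\nabla)\nabla t\right).
\end{multline}
For a fixed $\T$, its Euler--Lagrange equations were obtained by Dryl and Torres
\cite{DT}, following \cite{Bohner,CLP,MT}; see \cite{DT2} for an application to
economics. The examples of \cite{DT} compare $\T=[0,1]$ with
$\T=\{0,\frac12,1\}$ and show that the extremals and their values usually
depend on the choice. We ask which time scale is the best one. Since delta and
nabla integrals sample a jump at opposite ends, neither refining nor
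coarsening $\T$ is always profitable. Every closed set competes,
Cantor sets included.

We find that optimality selects the classical models of the theory:
continuous, discrete and quantum time. Suppose that $H$ is increasing and
coercive, and that the integrands satisfy the convexity and growth
assumptions of Section~\ref{sec:exist}. Then, for a $C^2$-open and dense set
of integrands, every optimal time scale consists of finitely many intervals,
points and sequences with $t_j-t_0\sim cq^j$, $0<q<1$. The sequences cannot
be left out. For instance, if $x(a)<0<x(b)$, every optimal time scale for
$$
\int_a^b\left[(x^\Delta)^2+8(x^\sigma)^2\right]\Delta t+5\int_a^b(x^\rho)^2\nabla t
$$
is discrete until $x$ reaches zero, accumulates there with ratio $q=\frac12$,
and then becomes continuous. Such a transition survives all small
perturbations of the integrands within our class.

The closest earlier works that we know of use a prescribed grid or a prescribed
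finite number of nodes. In \cite{DMT} the step of $h\mathbb{Z}$ is chosen to fit
economic data. The nodes of a discrete action were treated as variables by Lee
\cite{Lee}; see also \cite{KMO}. For free sampling times in optimal control
we refer to \cite{BD}, and for asymptotics as their number grows to \cite{grids}.
Our geometric sequences are analogous to Fuller's accumulation of switching
times \cite{ZB}, whose stable occurrence was proved by Kupka \cite{Kupka};
a generic bound on iterated accumulations of switchings is given in \cite{BS}.
We are not aware of an earlier structure theorem for minimizers over all time
scales. Notation from the time-scale calculus follows \cite{BP}.

The plan is the following. Section~\ref{sec:prelim} rewrites the integrals in a
form that allows $\T$ to vary. In Section~\ref{sec:mr} we derive optimality
conditions for the graininess (Theorem~\ref{thm:grain}) and use them to describe
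$\T$ near its accumulation points (Theorem~\ref{thm:local} and
Corollary~\ref{cor:analytic}). This part needs a Legendre condition along
the solution, but no monotonicity of $H$. We then prove existence
(Theorem~\ref{thm:exist}), stability of geometric sequences
(Theorem~\ref{thm:stable}) and the generic structure theorem
(Theorem~\ref{thm:generic}). Examples are given in Section~\ref{sec:examples}.

% ------------------------------------------------

\section{Preliminaries}
\label{sec:prelim}

Fix $a<b$. All intervals are real intervals, and a time scale is a closed set
with $\{a,b\}\subset\T\subset[a,b]$. Its \emph{gaps} are the components of
$[a,b]\setminus\T$. We put $\mu(t)=\sigma(t)-t$ and $\nu(t)=t-\rho(t)$.
A point $t\in\T$ is right-dense if $t<b$ and $\mu(t)=0$, left-dense if $t>a$ and
$\nu(t)=0$, and dense if it is both. For $\tau\in[a,b]$ let
$$
\tau^-=\max(\T\cap[a,\tau]),\quad \tau^+=\min(\T\cap[\tau,b]),\quad
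m=\tau^+-\tau^-,\quad \hat\tau=\tfrac12(\tau^-+\tau^+).
$$
If $\T_j\to\T$ in the Hausdorff distance, then $\tau_j^\pm\to\tau^\pm$
at every $\tau$ that is not an end point of a gap of $\T$, hence almost everywhere.

\begin{theorem}[\cite{CV}]
\label{thm:CV}
If $\varphi$ is Lebesgue delta integrable on $\T$, then
$$
\int_a^b\varphi(t)\Delta t=\int_\T\varphi(t)\,dt+\sum_{t\in\T}\mu(t)\varphi(t).
$$
\end{theorem}

Reversing time gives the same formula for the nabla integral, with $\nu$ in
place of $\mu$. We always extend a Lipschitz function $x:\T\to\R^d$ affinely
across the gaps. The integrals in \eqref{functional} then become
\begin{equation}
\label{F}
\begin{aligned}
\cF_i&=\int_a^b f_i(\tau^-,x(\tau^+),x'(\tau))\,d\tau, && i\le k,\\
\cF_i&=\int_a^b f_i(\tau^+,x(\tau^-),x'(\tau))\,d\tau, && i>k.
\end{aligned}
\end{equation}
We need the following form of the Dubois--Reymond lemma (cf.~\cite{Bohner}).

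\begin{lemma}
\label{lem:DR}
Let $\varphi\in L^1(a,b)$ be constant on each gap. If $\int_a^b\varphi\eta'=0$
for every Lipschitz $\eta$ that is affine on the gaps and vanishes at $a$ and $b$,
then $\varphi$ is constant almost everywhere.
\end{lemma}

\begin{proof}
Let $\bar\varphi$ be the mean of $\varphi$, and take for $\eta'$ the function
$\operatorname{sgn}(\varphi-\bar\varphi)$ minus its mean. This gives
$\int_a^b|\varphi-\bar\varphi|=0$.
\end{proof}

% ------------------------------------------------

\section{Main results}
\label{sec:mr}

Let $1\le k<N$. Our problem is
\begin{equation}
\label{problem}
\cL(\T,x)=H(\cF_1,\ldots,\cF_N)\longrightarrow\min,\qquad x(a)=x_a,\quad x(b)=x_b,
\end{equation}
over all time scales $\T$ and all Lipschitz functions $x:\T\to\R^d$.
The standing assumptions are:
\begin{enumerate}
\item the functions $f_i(t,y,v)$ are $C^\infty$ on $[a,b]\times\R^d\times\R^d$;
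\item $H$ is $C^2$ on an open set containing all values of $(\cF_1,\ldots,\cF_N)$.
\end{enumerate}
A \emph{solution} is a global minimizer. To a solution we attach the constants
$\lambda_i=H_i'(\cF_1,\ldots,\cF_N)$ and the functions
$$
f=\sum_{i\le k}\lambda_if_i,\qquad g=\sum_{i>k}\lambda_if_i,\qquad L=f+g.
$$

\begin{definition}
A solution is \emph{regular} if there is $c>0$ such that
$L_{vv}(\tau,x(\tau),v)\ge cI$ for all $\tau\in[a,b]$ and $v\in\R^d$.
\end{definition}

Let $D=\partial_t+v\cdot\partial_y$ and $R=\partial_t-v\cdot\partial_y$, and
write $|\zeta|_L^2=\zeta\cdot L_{vv}\zeta$. Where $L_{vv}$ is positive definite,
the classical Euler--Lagrange vector field of $L$ is
$$
X=D+\gamma\cdot\partial_v,\qquad \gamma=L_{vv}^{-1}(L_y-DL_v).
$$
The optimal time scale is governed by the functions
\begin{equation}
\label{AB}
\begin{gathered}
A=\tfrac12R(g-f),\qquad \dot A=XA,\\
B=\tfrac18R^2L-\tfrac1{24}D^2L+\tfrac1{24}|\gamma|_L^2-\tfrac12|\beta|_L^2,
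\quad\text{where }\beta=L_{vv}^{-1}A_v.
\end{gathered}
\end{equation}
They involve derivatives of the $f_i$ of order at most two. Roughly speaking,
a short gap of length $\mu$ costs $A\mu^2+B\mu^3$.

\subsection{Euler--Lagrange equations}

The first pair of equations below is the Euler--Lagrange condition of \cite{DT}
for Lipschitz trajectories. The second extends the energy equation of
\cite{Lee} to closed sets. Along a trajectory, $f$ and its derivatives are
evaluated at $(\tau^-,x(\tau^+),x')$, and $g$ and its derivatives at
$(\tau^+,x(\tau^-),x')$.

\begin{theorem}[Momentum and energy]
\label{thm:EL}
For every solution there are Lipschitz functions $p$ and $E$ on $[a,b]$
such that, almost everywhere,
\begin{gather}
p=f_v+g_v+(\tau-\tau^-)f_y-(\tau^+-\tau)g_y,\qquad p'=f_y+g_y,\label{p}\\
\begin{gathered}
E=x'\cdot(f_v+g_v)-f-g+(\tau^+-\tau)f_t-(\tau-\tau^-)g_t,\\
E'=-f_t-g_t.
\end{gathered}\label{E}
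\end{gather}
\end{theorem}

\begin{proof}
Define $p$ and $E$ by the first formulas of \eqref{p} and \eqref{E}. Let
$\eta=(\eta_0,\eta_1)$ be Lipschitz, affine on the gaps and zero at $a$ and $b$.
For small $\varepsilon$, moving each point $(\tau,x(\tau))$ by
$\varepsilon\eta(\tau)$ gives an admissible pair. We change variables in
\eqref{F}, differentiate at $\varepsilon=0$, and use
$\eta(\tau^\pm)=\eta(\tau)+(\tau^\pm-\tau)\eta'(\tau)$. The result is
\begin{equation}
\label{first}
\int_a^b\left[p\cdot\eta_1'+(f_y+g_y)\cdot\eta_1-E\eta_0'+(f_t+g_t)\eta_0\right]d\tau=0.
\end{equation}
The functions $p-\int_a^\tau(f_y+g_y)$ and $E+\int_a^\tau(f_t+g_t)$ are constant
on each gap. Integration by parts and Lemma~\ref{lem:DR} finish the proof.
\end{proof}

For a regular solution, define the Lipschitz functions $w$, $z$ and $e$ by
$$
L_v(\tau,x(\tau),w(\tau))=p(\tau),\qquad z=(\tau,x,w),\qquad e=w\cdot p-L(z)-E.
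$$
We abbreviate $A(z(\tau))$ to $A(\tau)$, and likewise for $\dot A$, $B$ and $X^jA$.
From \eqref{p} we get $x'=w+O(m)$ and $p'=L_y(z)+O(m)$. Differentiating
$L_v(z)=p$ then gives
\begin{equation}
\label{flow}
z'=X(z)+O(m),\qquad A'(\tau)=\dot A(\tau)+O(m).
\end{equation}
The reflection $t\mapsto-t$ exchanges delta and nabla integrals. It preserves
$A$, $B$ and $e$, and multiplies $X^jA$ by $(-1)^j$.

The constants in \eqref{flow} and in Theorem~\ref{thm:grain} depend only on
$b-a$, on the constant of regularity, on bounds for $x$ and $x'$, and on local
$C^2$ bounds for $H$ and the $f_i$. All arguments of the $f_i$ that occur
lie in a compact convex set determined by these quantities. We denote by
$\omega(r)$ the sum of $r$ and the modulus of continuity, on this set, of the
second derivatives of $f$ and $g$. Thus $\dot A$ and $B$ vary by $O(\omega(r))$
on intervals of length $r$. For a fixed problem, $\omega(r)=O(r)$.

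\subsection{Optimality conditions for the graininess}

\begin{theorem}
\label{thm:grain}
For a regular solution there are $C,r_0>0$ with the following properties.
Let $t_0\in\T$, and evaluate $A,\dot A,B,e,\mu,\nu$ at $t_0$.
\begin{enumerate}
\item Suppose $t_0+r\in\T$ and $0<r\le r_0$. For a closed set $\bS$ containing
$t_0$ and $t_0+r$, let
$$
\cC(\bS)=\int_{t_0}^{t_0+r}m\left[A+\dot A(\hat\tau-t_0)+Bm\right]d\tau,
$$
where $m$ and $\hat\tau$ refer to $\bS$. Then
\begin{equation}
\label{almost}
\cC(\T)\le\cC(\bS)+C\omega(r)r^3.
\end{equation}
\item If $0<\mu\le r_0$, respectively $0<\nu\le r_0$, then
\begin{equation}
\label{gap}
A+(B+\tfrac12\dot A)\mu\le C\omega(\mu)\mu,\qquad
A+(B-\tfrac12\dot A)\nu\le C\omega(\nu)\nu.
\end{equation}
\item If $t_0<b$ and $\mu\le r_0$, respectively $t_0>a$ and $\nu\le r_0$, then
\begin{equation}
\label{balance}
\begin{aligned}
e&=2A\mu+(3B+\tfrac12\dot A)\mu^2+O(\omega(\mu)\mu^2),\\
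e&=2A\nu+(3B-\tfrac12\dot A)\nu^2+O(\omega(\nu)\nu^2).
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $t_0=0$ and write $z(0)=(0,y_0,w_0)$. Unless stated otherwise, $L$, $A$, $B$,
$\gamma$, $\beta$ and their derivatives are evaluated at $z(0)$.

1. Consider any pair on $[0,r]$ for which $\xi(\tau)=x(\tau)-y_0-w_0\tau$
satisfies $\xi=O(r^2)$ and $\xi'=O(r)$. The solution is such a pair. Expansion
at the midpoint of a gap gives
$$
f+g=\left(L+mA+\tfrac18m^2R^2L\right)(\hat\tau,x(\hat\tau),x')+O(\omega(r)r^2).
$$
We expand this at $z(0)$ and use $DL_v=L_y-L_{vv}\gamma$:
\begin{align*}
f+g={}&L+\hat\tau DL+\tfrac12\hat\tau^2\left(D^2L-|\gamma|_L^2\right)
+L_y\cdot\xi(\hat\tau)+(L_v+\hat\tau L_y)\cdot\xi'\\
&+\tfrac12|\xi'-\hat\tau\gamma|_L^2
+m\left[A+\hat\tau\dot A+A_v\cdot(\xi'-\hat\tau\gamma)\right]\\
&+\tfrac18m^2R^2L+O(\omega(r)r^2).
\end{align*}
On a gap, the mean of an affine function is its value at $\hat\tau$, and the
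mean of $\tau^2$ is $\hat\tau^2+m^2/12$. Integrating and completing the square,
we obtain
\begin{multline}
\label{expansion}
\int_0^r(f+g)\,d\tau=c(r)+\big[(L_v+\tau L_y)\cdot\xi\big]_0^r+\cC\\
+\frac12\int_0^r|\xi'-\hat\tau\gamma+m\beta|_L^2\,d\tau+O(\omega(r)r^3),
\end{multline}
where $c(r)$ does not depend on the pair.

We now build a competitor $\tilde x$ with $\tilde x(a)=x_a$. On $[0,r]$ we use the
time scale $\bS$ and the velocity $w_0+\hat\tau\gamma-m\beta$. Its increment over
$[0,r]$ exceeds that of $x$ by a vector $\zeta=O(r^2)$. Outside $[0,r]$ we keep
$\T$ and use the velocity $x'-\zeta/(b-a-r)$. This pair is admissible and
$\tilde x-x=O(r^2)$. Each $\cF_i$ changes by $O(r^2)$, so by minimality
$\sum\lambda_i\cF_i$ decreases by at most $Cr^4$.

By \eqref{p} and the computation leading to \eqref{first}, the part of
$\sum\lambda_i\cF_i$ outside $[0,r]$ changes by
$-[p\cdot(\tilde x-x)]_0^r+O(r^4)$. Since $p=L_v+\tau L_y+O(r^2)$ on $[0,r]$,
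this cancels the change of the boundary term in \eqref{expansion}, up to
$O(r^4)$. The square in \eqref{expansion} vanishes for the competitor and
is nonnegative for the solution. This proves \eqref{almost}.

2. Take $r=\mu$ and $\bS=[0,\mu]$ in \eqref{almost}, and use reflection for $\nu$.

3. Let $\mu>0$, and let $v=w_0+O(\mu)$ be the velocity on the gap $(0,\mu)$.
Here $f$ is evaluated at $(0,y_0+\mu v,v)$ and $g$ at $(\mu,y_0,v)$.
At $\tau=0$, formulas \eqref{p} and \eqref{E} give
$$
p=f_v+g_v-\mu g_y,\qquad v\cdot p-E=f+g-\mu f_t-\mu v\cdot g_y.
$$
The definitions \eqref{AB} yield the identities of functions
\begin{gather*}
g_y-g_{tv}-(v\cdot\partial_y)f_v=L_{vv}(\tfrac12\gamma-\beta),\\
Q:=\tfrac12g_{tt}+\tfrac12(v\cdot\partial_y)^2f-v\cdot L_{ty}
=\tfrac38R^2L-\tfrac18D^2L+\tfrac12DA.
\end{gather*}
Taylor's formula therefore gives $v-w_0=\mu(\frac12\gamma-\beta)+O(\omega(\mu)\mu)$ and
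$$
v\cdot p-E=(L+2\mu A+\mu^2Q)(0,y_0,v)+O(\omega(\mu)\mu^2).
$$
Since $e=(v\cdot p-E)-L-L_v\cdot(v-w_0)$, we get
$$
e=2A\mu+\left[Q+\tfrac12|\tfrac12\gamma-\beta|_L^2
+2A_v\cdot(\tfrac12\gamma-\beta)\right]\mu^2+O(\omega(\mu)\mu^2).
$$
The bracket equals $3B+\frac12\dot A$.

If $\mu=0$, then either $0$ is a limit of left end points of gaps whose lengths
tend to zero, or $\T$ contains an interval $[0,\varepsilon]$, on which $x'=w$ and
$e=0$ almost everywhere. In both cases $e(0)=0$ by continuity. The second line
of \eqref{balance} follows by reflection.
\end{proof}

\subsection{The local structure of optimal time scales}

The next two lemmas show how the quantum time scale and $h\mathbb{Z}$ arise.
Limits are taken along a sequence of points of regular solutions. The solution
and the problem may vary along the sequence, provided that the constants above
are uniform. We omit the index.

\begin{lemma}
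\label{lem:geom}
Suppose that $t_0<t_0+r$ are points of $\T$, $\omega(r)\to0$, $A(t_0)=0$ and
$$
\dot A(t_0)\to-\kappa(1-q^2),\qquad 6B(t_0)\to\kappa(1+4q+q^2),
$$
where $\kappa>0$ and $0\le q<1$. Then $(\rho(t_0+r)-t_0)/r\to q$.
\end{lemma}

\begin{proof}
Take $t_0=0$. With $\dot A$ and $B$ replaced by their limits, one has
\begin{multline*}
(t-s)\left[\tfrac12\dot A(s+t)+B(t-s)\right]\\
=\kappa(s-qt)^2-\tfrac13\kappa(1-q)^2(s^2+st+t^2).
\end{multline*}
Consequently, uniformly in $\bS$,
$$
\cC(\bS)=\kappa\int_0^r(\tau^--q\tau^+)^2d\tau-\tfrac13\kappa(1-q)^2r^3+o(r^3).
$$
We compare $\T$ with $\bS=\{0,r,rq,rq^2,\ldots\}$ in \eqref{almost} and get
\begin{equation}
\label{defect}
\int_0^r(\tau^--q\tau^+)^2d\tau=o(r^3).
\end{equation}
So, for some $\varepsilon\to0$, the inequality $|\tau^--q\tau^+|\le\varepsilon r$
holds outside a set of measure $o(r)$. A point of $[r/2,r]$ satisfying it lies in
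a gap of length at least $(1-q)r/3$. Let $(s,t)$ be the last such gap. Then
$t=r-o(r)$ and $s=qr+o(r)$. By \eqref{flow}, $A(t)=\dot A(0)r+o(r)$, and the
second line of \eqref{balance} gives
$$
e(t)=-\kappa(1-q)^2r^2+o(r^2).
$$
If $t<r$, then $\mu(t)=o(r)$ and the first line gives $e(t)=o(r^2)$.
Hence eventually $t=r$ and $\rho(r)=s$.
\end{proof}

\begin{lemma}
\label{lem:lattice}
Suppose that $t\in\T$, $A(t)<0$, $\dot A(t)\to0$ and $B(t)\to B_*>0$. Put
$h=|A(t)|/(2B(t))$. Assume that, for each fixed integer $M$, eventually
$t+Mh\le b$, and that $r=(t+Mh)^+-t$ satisfies $\omega(r)\to0$.
Then $\mu(t)/h\to1$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon\le\frac1{10}$ and $M>3\varepsilon^{-3}$. By \eqref{flow},
$A=-2B_*h+o(h)$ on $[t,t+Mh]$. By \eqref{gap}, the gaps in $[t,t+r]$ eventually
have length at most $3h$, so that $r\le2Mh$. Therefore
$$
\cC(\bS)=B(t)\int_t^{t+r}(m-h)^2d\tau-B(t)h^2r+o(h^3).
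$$
The partition into $\lfloor r/h\rfloor$ equal parts has $|m-h|\le h/M$.
Thus \eqref{almost} gives $\int_t^{t+r}(m-h)^2d\tau\le3h^3/M$ for $\T$, and the set
where $|m-h|>\varepsilon h$ has measure less than $\varepsilon h$. The first gap
with $|m-h|\le\varepsilon h$ therefore starts at some $s\le t+\varepsilon h$.

If $s>t$, then $\nu(s)\le\varepsilon h$. By \eqref{balance},
$$
e(s)/(B_*h^2)=3y^2-4y+o(1)
$$
both for $y=\mu(s)/h\in[0.9,1.1]$ and for $y=\nu(s)/h\in[0,0.1]$.
The polynomial is at most $-0.77$ on the first interval and at least $-0.4$
on the second. Hence eventually $s=t$.
\end{proof}

\begin{theorem}[Local structure]
\label{thm:local}
Let $(\T,x)$ be a regular solution and $t_0$ a right-dense point, and evaluate
all functions at $t_0$. Then $A\ge0$, and if $A=0$, then
\begin{equation}
\label{legendre}
\max\{2B+\dot A,\,6B+\dot A\}\ge0.
\end{equation}
Moreover, in a right neighborhood of $t_0$ the following holds.
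\begin{enumerate}
\item If $A>0$, or if $A=0<\dot A$, then $\T$ is an interval.
\item If $A=0>\dot A$, then $\T$ is a sequence $t_j\downarrow t_0$ with
$(t_{j+1}-t_0)/(t_j-t_0)\to q$, where $q$ is the unique solution in $[0,1)$ of
\begin{equation}
\label{ratio}
\frac{1+4q+q^2}{1-q^2}=\frac{6B}{|\dot A|}.
\end{equation}
If $q>0$, then $t_j-t_0\sim cq^j$ for some $c>0$.
\item Let $A=\dot A=0<B$. If all $X^jA$ vanish and the $f_i$ are real analytic,
then $\T$ is an interval. If not all $X^jA$ vanish, let $X^KA$ be the first
that does not. If $X^KA>0$, then $\T$ is an interval. If $X^KA<0$, then $\T$
is a sequence with
$$
t_j-t_0\sim\left(\frac{2B\,K!}{(K-1)\,|X^KA|\,j}\right)^{1/(K-1)}.
$$
\end{enumerate}
The mirror statements hold at left-dense points, with $(-1)^jX^jA$ in place of $X^jA$.
\end{theorem}

\begin{proof}
Take $t_0=0$. As $\tau\downarrow0$ we have $m(\tau)\to0$, and so
$A(\tau)=A+\dot A\tau+o(\tau)$. We first note the following fact.
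\begin{quote}
$(*)$ If there are gaps $(s,t)$ with $s>0$, $t\to0$ and $s/t\to0$,
then $A=0$ and $6B+\dot A=0$.
\end{quote}
Indeed, at $s$ we have $\nu\le s=o(\mu)$, and \eqref{balance} gives
$$
2A(s)(\mu-\nu)+(3B+\tfrac12\dot A)\mu^2=o(\mu^2).
$$
This forces $A=0$. Then $A(s)=O(s)=o(\mu)$, and so $6B+\dot A=0$.

Let $r\downarrow0$ in $\T$, and compare $\T$ with $\bS=\{0,r\}$. If $A<0$, then
\eqref{almost} gives $\int_0^rm\,d\tau\ge r^2-O(r^3)$. Some gap then has length
$r-O(r^2)$, contrary to $(*)$. If $A=0$, then
$$
\cC(\T)-\cC(\{0,r\})=-\frac12\int_0^r\tau^-
\left[(6B+\dot A)m+3(2B+\dot A)\tau^-\right]d\tau.
$$
If \eqref{legendre} failed, we would get $\int_0^r\tau^-\tau^+d\tau=O(r^4)$,
and hence $(r/2)^-=O(r^2)$. Again this contradicts $(*)$.

1. If $A>0$, then \eqref{gap} excludes gaps near $0$. Let $A=0<\dot A$, so that
\eqref{legendre} implies $2B+\dot A\ge0$. If gaps $(s,t)$ accumulate at $0$ from
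the right, then \eqref{gap} gives $s=o(t-s)$. By $(*)$ we have
$2B+\dot A=\frac23\dot A>0$. As $A(s)>0$, this contradicts \eqref{gap}.

2. Now \eqref{legendre} implies $6B\ge|\dot A|$. The left side of \eqref{ratio}
increases from $1$ to $\infty$, so $q$ is well defined. Lemma~\ref{lem:geom}
gives $\rho(r)/r\to q$. Since $\rho(r)>0$, the points of $\T$ to the right of
$0$ are, near $0$, the iterates of one point under $\rho$. In the present case
the coefficients equal their limits and $\omega(r)=O(r)$, so the right side of
\eqref{defect} is $O(r^4)$. The contribution of the last gap gives
$\rho(r)=qr+O(r^{3/2})$. If $q>0$, the product $\prod t_{j+1}/(qt_j)$ therefore
converges to a positive number.

3. By \eqref{gap}, a gap $(s,t)$ near $0$ has $A(s)\le-\frac34B(t-s)$.
By \eqref{flow}, $A$ varies by at most $\frac14B(t-s)$ on it. Thus
\begin{equation}
\label{mbound}
m(\tau)\le C\max\{-A(\tau),0\}.
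\end{equation}
It follows that the functions $A_j(\tau)=X^jA(z(\tau))$ satisfy
\begin{equation}
\label{chain}
A_j'=A_{j+1}+O(|A_0|).
\end{equation}
The ring of real analytic germs at $z(0)$ is Noetherian. So, for analytic data,
some $X^JA$ belongs to the ideal generated by $A,\ldots,X^{J-1}A$. If all
$A_j(0)$ vanish, Gronwall's inequality applied to $(A_0,\ldots,A_{J-1})$ gives
$A_0\equiv0$. Then $m\equiv0$ by \eqref{mbound}.

If $A_K(0)$ is the first nonzero value, repeated integration of \eqref{chain} gives
$$
A_0(\tau)=\frac{A_K(0)}{K!}\tau^K+O(\tau^{K+1})+O\left(\int_0^\tau|A_0|\right).
$$
By Gronwall's inequality the last term is $O(\tau^{K+1})$. If $A_K(0)>0$, then
$m\equiv0$ again. If $A_K(0)<0$, Lemma~\ref{lem:lattice} gives
$\mu(t)\sim ct^K$ as $t\downarrow0$ in $\T$, with $c=|A_K(0)|/(2BK!)$. So $\T$
is a sequence near $0$, and $t_{j+1}^{1-K}-t_j^{1-K}\to(K-1)c$.
Summation gives the stated asymptotics.
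\end{proof}

Compactness of $\T$ now yields a global statement.

\begin{corollary}
\label{cor:analytic}
Let the $f_i$ be real analytic, and let $(\T,x)$ be a regular solution such that
$(A,\dot A,B)\ne(0,0,0)$ at every non-isolated point of $\T$. Then $\T$ is a finite
union of intervals, points and monotone sequences of the types described in
Theorem~\ref{thm:local}.
\end{corollary}

\subsection{Existence and stability}
\label{sec:exist}

In the rest of Section~\ref{sec:mr}, the boundary values and $H$ are fixed.
We assume that $H\in C^2((0,\infty)^N)$, that all $H_i'$ are positive, and that
$H\to\infty$ when one variable tends to infinity and the others are fixed.
Sums and products are examples. We denote by $\cD$ the set of smooth
$\ff=(f_1,\ldots,f_N)$ such that:
\begin{enumerate}
\item each $f_i$ is convex in $v$ and has a positive lower bound;
\item $f_1\ge c|v|^2$ and $f_{1vv}\ge cI$ for some $c>0$;
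\item $f_i+|f_{iy}|+|f_{iv}|^2=O(1+|v|^2)$ for $y$ in bounded sets.
\end{enumerate}
Perturbations are measured in the uniform $C^l$ norms on $[a,b]\times\R^{2d}$.
The topology of $\cD$ is that of $C^2$ convergence.

\begin{theorem}[Existence and compactness]
\label{thm:exist}
For each $\ff\in\cD$, problem \eqref{problem} has a solution, and all solutions
are regular. Suppose that $\ff^j\in\cD$, that $\ff^j-\ff\to0$ in $C^1$, and that
$f^j_{1vv}\ge cI$ with a common $c>0$. Then any solutions $(\T_j,x_j)$ for $\ff^j$
are equi-Lipschitz, and a subsequence converges to a solution for $\ff$ in the
following sense: $\T_j\to\T$ in the Hausdorff distance, $x_j'\to x'$ in $L^2$,
$\lambda^j\to\lambda$, and $z_j\to z$ uniformly.
\end{theorem}

\begin{proof}
We first admit all $x\in H^1$ that are affine on the gaps. Along a minimizing
sequence, $(\cF_i)$ stays in a compact subset of $(0,\infty)^N$. Passing to a
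subsequence, the $\cF_i$ converge, $\T_j\to\T$, and $x_j\to x$ uniformly and
weakly in $H^1$. The limit is affine on the gaps of $\T$. By convexity,
$$
f_i(\cdot,\cdot,x_j')\ge f_i(\cdot,\cdot,x')+f_{iv}(\cdot,\cdot,x')\cdot(x_j'-x'),
$$
with the additional term $\frac c2|x_j'-x'|^2$ if $i=1$. The omitted arguments
are those of $(\T_j,x_j)$, and they converge almost everywhere. Dominated
convergence gives $\lim\cF_i(\T_j,x_j)\ge\cF_i(\T,x)$. As $H$ is strictly
increasing, $(\T,x)$ is a minimizer and all these inequalities are equalities.
Hence $x_j'\to x'$ in $L^2$.

The growth conditions justify the proof of \eqref{p} with $\eta_0=0$, which now
gives an absolutely continuous $p$. They also bound $m(|f_y|+|g_y|)$ uniformly,
and $p$ and $p'$ in $L^1$, in terms of $\|x\|_{H^1}$. Hence $p$ and $f_v+g_v$ are
bounded, and uniform convexity bounds $x'$. So $(\T,x)$ is a solution.
Regularity is clear.

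These bounds are uniform for the $\ff^j$, whose solutions form a minimizing
sequence for $\ff$. The first paragraph gives all the convergences except that of
$z_j$. By \eqref{p}, the $p_j$ are equi-Lipschitz and converge to $p$ in measure.
Thus $p_j\to p$ and $w_j\to w$ uniformly.
\end{proof}

If $\ff^j\to\ff$ in $\cD$, then along such a subsequence $A$, $\dot A$ and $B$ converge
uniformly. Also, the constants of Theorem~\ref{thm:grain} are uniform, and
$\omega_j(r)\le Cr+o(1)$.

We call $t_0$ a \emph{quantum transition} if it is a dense point with $A=0$ and
$0<|\dot A|<6B$. By Theorem~\ref{thm:local}, $\T$ is then an interval on one side
of $t_0$ and an asymptotically geometric sequence on the other.

\begin{theorem}[Stability]
\label{thm:stable}
The set of $\ff\in\cD$ for which every solution has a quantum transition is open.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exist}, it suffices to consider solutions for $\ff^j\to\ff$
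that converge to a solution with a quantum transition $t_0$. Say $\dot A(t_0)<0$.
For large $j$, the function $A$ of the $j$th solution has a zero $t_j\to t_0$.
Let $s=t_j^-$. Since $t_0$ is dense, $s\to t_0$ and $\mu(s),\nu(s)\to0$.
By \eqref{flow}, $A(s)\ge0$. As $B-\frac12\dot A$ has a positive limit,
\eqref{gap} gives $\nu(s)=0$, and so $e(s)=0$. As $3B+\frac12\dot A$ has a
positive limit, \eqref{balance} gives $\mu(s)=0$. Hence $s=t_j$, and this point
is a quantum transition.
\end{proof}

\subsection{Generic problems}

We begin with generic uniqueness, following an idea of Ma\~n\'e \cite{Mane}.

\begin{lemma}
\label{lem:unique}
For each $\ff\in\cD$ there are perturbations of $f_1$, arbitrarily small in
$C^\infty$, for which the solution is unique.
\end{lemma}

\begin{proof}
We work near zero in the Fr\'echet space of smooth functions with all derivatives
bounded. For a solution and $\varphi\in C_c^\infty$, put
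$$
\Lambda(\varphi)=\lambda_1\int_a^b\varphi(\tau^-,x(\tau^+),x')\,d\tau.
$$
Along a line with direction $\varphi$, the minimum value is locally Lipschitz.
Where it is differentiable, its derivative equals $\Lambda(\varphi)$ for every
solution, because the value of that solution touches it from above. So the
perturbations for which $\Lambda(\varphi)$ varies by less than $1/l$ over the
solutions form a dense set. This set is open by Theorem~\ref{thm:exist}.

Apply Baire's theorem to all $l\in\mathbb{N}$ and a countable, uniformly dense
family of $\varphi$. For a dense set of perturbations, all solutions then have the
same measure $\Lambda$. After normalization, its first marginal is the
distribution of the monotone function $\tau^-$, which determines $\T$. Since
$x'$ is almost everywhere a function of $\tau^-$, it is determined as well.
\end{proof}

A point $t\in\T$ with $A(t)=0$ is called \emph{degenerate of the first kind} if
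$\dot A(t)=0$, and \emph{of the second kind} if $6B(t)=|\dot A(t)|>0$.

\begin{theorem}[Generic structure]
\label{thm:generic}
The set of $\ff\in\cD$ for which no solution has a degenerate point is open and
dense in $\cD$. For these $\ff$, every optimal time scale is a finite union of
intervals, points and monotone sequences with $t_j-t_0\sim cq^j$, where $c\ne0$
and $q\in(0,1)$ is given by \eqref{ratio}.
\end{theorem}

\begin{proof}
The second assertion follows from Theorem~\ref{thm:local} and compactness of $\T$.
Openness follows from Theorem~\ref{thm:exist}, which also shows that the absence
of points of the first kind is an open condition. We prove density in five
steps. Before each perturbation we use Lemma~\ref{lem:unique} to make the
solution unique; the properties already obtained survive this.

\emph{Perturbing by $(u,\tilde u)$} means adding $u(t)/\lambda_1$ to $f_1$ and
$\tilde u(t)/\lambda_N$ to $f_N$, after subtracting their means over $[a,b]$.
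We use sequences with $u,\tilde u\to0$ in $C^1$, so all new solutions converge
to the old one. Two facts will be used repeatedly.

(a) For given multipliers, the perturbation leaves $X$ unchanged. It adds
$\frac12(\tilde u'-u')$ to $A$ and $(u'',\tilde u'')$ to
$$
Y=(6B-\dot A,\;6B+\dot A),
$$
up to factors tending to $1$ in front of $u$ and $\tilde u$. Apart from these
terms, the new functions $X^jA(\tau)$ and $B(\tau)$ tend uniformly to the old ones,
at a rate controlled by the $C^1$ size of the perturbation. When the perturbation
carries an amplitude $\delta\le1$, we may therefore let $\delta\to0$ so slowly that
these errors, and any other given quantities tending to zero, are $o(\delta)$.

(b) At the old and new solutions, the perturbation changes $\cL$ by
$(1+o(1))P+(1+o(1))\tilde P$, where
$$
P=\int_a^b\left[u(\tau^-)-u(\tau)\right]d\tau,\qquad
\tilde P=\int_a^b\left[\tilde u(\tau^+)-\tilde u(\tau)\right]d\tau.
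$$
By the two minimality properties, this change is no larger at a new solution
than at the old one.

\medskip
\noindent\emph{Step 1: we arrange that $Y\ne0$ on $[a,b]$ for all solutions.}
This is an open condition. We use a corrugation, as in convex integration
\cite{Gromov}. Identify $\R^2$ with $\mathbb{C}$ and fix a small $\delta>0$. Choose a
smooth curve $\varrho e^{i\vartheta}$, with $\varrho>0$, within $\delta/4$ of $Y$. Set
$$
(u'',\tilde u'')=\delta e^{i\vartheta}(\cos2j\tau+i\sin j\tau),
$$
with zero initial data. Then $u,\tilde u\to0$ in $C^1$ as $j\to\infty$. The new $Y$
is within $\delta/4+o(1)$ of
$e^{i\vartheta}(\varrho+\delta\cos2j\tau+i\delta\sin j\tau)$. This number has
modulus at least $\delta/2$, since $|\sin j\tau|\ge\frac12$ or $\cos2j\tau\ge\frac12$.

\medskip
\noindent\emph{Step 2: we arrange the following property.}
\begin{quote}
(P) For every solution, all points of the first kind are dense and have $B>0$.
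\end{quote}
It is open. Indeed, if points of the first kind converge to a dense point with
$B>0$, then their graininesses tend to zero, and so vanish by \eqref{gap}.

By Step 1, $B\ne0$ at points of the first kind. Those with $B<0$ form a compact set
of isolated points of $\T$, by \eqref{legendre}. At those with $B>0$, the lengths of
adjacent gaps are bounded below, by \eqref{gap}. Hence the set $Z$ of points of the
first kind that are not dense is finite. Choose a smooth $\psi\ge0$, supported in
$(-1,1)$, with a unique maximum $\psi(0)=1$ and $\psi''(0)<0$. Perturb by
\begin{equation}
\label{wells}
u(t)=-\delta r^2\sum_{t_0\in Z}\psi\left(\frac{t-t_0}r\right),\qquad\tilde u=2u,
\end{equation}
where $r\to0$, and $\delta\to0$ slowly. For any time scale,
$$
\frac{P}{\delta r^2}=-\sum_{t_0\in Z}(t'-s')\,\psi\left(\frac{s'-t_0}r\right)+O(r),
$$
where $(s',t')$ is the gap containing $t_0+r$, if there is one. A mirror formula
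holds for $\tilde P$. For new solutions, each term of the sum is at most
$\mu(t_0)+o(1)$, where $\mu$ is the old graininess, and the old solution attains
$\mu(t_0)$. The same holds for $\tilde P$ and $\nu(t_0)$. By (b), all terms
asymptotically attain these bounds. Thus every old gap with an end point
$t_0\in Z$ is a limit of new gaps whose corresponding end point is $t_0+o(r)$.
By (a), at points $t_0+o(r)$ the new $\dot A$ equals
$\frac12\delta|\psi''(0)|+o(\delta)\ne0$.

Consider now new points $t_*$ of the first kind, converging to an old one $t_0$.
If $t_0\notin Z$, they satisfy (P) by the argument for openness. If $t_0\in Z$, then
$|t_*-t_0|\ge cr$ for some $c>0$; say $t_*>t_0$. Then $t_0$ is right-dense, since
otherwise $t_*$ would lie in a gap. Hence $B(t_0)>0$ and $\mu(t_*)\to0$. Also
$\nu(t_*)\to0$, because $t_0=a$, or $t_0$ is left-dense, or a new gap ends at
$t_0+o(r)$. By \eqref{gap}, $t_*$ is dense. This proves (P).

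\medskip
\noindent\emph{Step 3: we arrange also that $X^2A\ne0$ at points of the first kind.}
Fix a small $\delta>0$ and a finite union $J$ of closed intervals with
$$
\{|\dot A|\le\delta/3\}\subset J\subset\{|\dot A|\le\delta/2\}.
$$
Let $\varphi_j=\delta\sin j\tau$ on $J$. Beyond each end point of $J$ in $(a,b)$,
continue this formula to the first full half period in which $\sin j\tau$ has the
sign of $\dot A$, and cut it off smoothly there. Put $\varphi_j=0$ elsewhere.
For large $j$, wherever $|\dot A+\varphi_j|\le\delta/5$ the formula
$\varphi_j=\delta\sin j\tau$ holds with $|\sin j\tau|\le\frac34$, and so
$|\varphi_j'|\ge\delta j/2$. Perturb by $u=0$ and $\tilde u''=2\varphi_j$, with zero
initial data. By (a), the new $\dot A$ is $\dot A+\varphi_j+o(1)$ and the new $X^2A$ is
$(1+o(1))\varphi_j'+O(1)$. They have no common zero for large $j$, and (P) persists
if $\delta$ is small.

\medskip
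\noindent\emph{Step 4: we remove the points of the first kind.}
Each of them has a neighborhood $I$ in which $\dot A'=X^2A+O(m)$ keeps its sign,
also after $C^3$-small perturbations. So there are finitely many, their number
cannot increase under such perturbations, and it suffices to remove one.
Let it be $t_0=0$, and put $\alpha=\frac12X^2A(0)$.

Choose a smooth even $\chi$ with $0\le\chi\le1$, supported in $(-1,1)$ and equal to $1$
on $[-\frac12,\frac12]$. Fix a small $\theta$ with $\theta\alpha<0$, and perturb by
$$
\tilde u'(t)=\theta r^2\chi(t/r),\qquad u=-\tilde u,\qquad r\to0.
$$
The $C^3$ size is $O(\theta)$. Here $P$ and $\tilde P$ have the same sign, and $\cL$
changes by
\begin{equation}
\label{change}
(1+o(1))\,\theta r^2\int m(\tau)\chi(\tau/r)\,d\tau.
\end{equation}
Suppose that, along a sequence, new solutions have a point $t_*\in I$ of the first
kind. Then $t_*\to0$. If $I$ is small, the proof of \eqref{mbound} applies uniformly
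on $I$, and so does \eqref{chain} for $j=0,1$. Integrating from $t_*$, we find that
the new $A$ is
\begin{multline}
\label{profile}
A(\tau)=\int_{t_*}^\tau(\tau-s)\left[2\alpha+\theta\chi''(s/r)+O(s)+o(1)\right]ds\\
+O(|\tau-t_*|^3).
\end{multline}
For small $I$ and $\theta$, the quotient $A(\tau)/(\tau-t_*)^2$ thus lies between
$\alpha/2$ and $2\alpha$. The same holds for the old solution, with $t_*=\theta=0$.

If $\alpha>0$, then $m=0$ on $I$ for both solutions, and \eqref{change} vanishes for
both. So the old pair also solves the new problem, with the same $\lambda$ and $z$.
But then $A(0)=\theta r^2<0$, contrary to Theorem~\ref{thm:local}.

Let $\alpha<0$, so that $\theta>0$. By (P), $t_*$ is dense. Hence
Lemma~\ref{lem:lattice} applies at $\tau^-$ for all $\tau\ne t_*$ with $|\tau|\le r$.
Together with \eqref{flow}, it gives
$$
m(\tau)=(1+o(1))\frac{|A(\tau)|}{2B(0)}
$$
uniformly for almost all such $\tau$, and likewise for the old solution. By (b) and
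\eqref{change}, the new $A$ satisfies
$$
\int|A(\tau)|\chi(\tau/r)\,d\tau\le(1+o(1))|\alpha|r^3\int y^2\chi(y)\,dy.
$$
Thus $t_*=O(r)$, and we may assume $t_*/r\to y_*$. Inserting \eqref{profile}, passing to
the limit, and using that $\chi$ is even, we obtain
$$
|\alpha|y_*^2\int\chi\le\theta\int\chi(y)\left[\chi(y)-\chi(y_*)+y_*\chi'(y_*)\right]dy.
$$
If $|y_*|\le\frac12$, the right side is $\theta\int\chi(\chi-1)<0$. If $|y_*|>\frac12$,
the inequality fails for small $\theta$. This contradiction completes the step.

\medskip
\noindent\emph{Step 5: we remove the points of the second kind.}
Now $\dot A\ne0$ at each zero of $A$ in $\T$. By \eqref{flow}, such a zero has a
neighborhood $I$ such that $A$ is strictly monotone on the convex hull of $\T\cap I$,
also for all nearby data. As before, it suffices to remove one degenerate point
$t_0$. By symmetry we take $\dot A<0$ and $6B+\dot A=0$ at $t_0$.

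Suppose first that, for some neighborhood $I$ of $t_0$ and all nearby data, no solution
has a gap inside $I$. By Theorem~\ref{thm:local}, a degenerate point near $t_0$ is then
not right-dense. So it is $b$, or the left end point of a gap that leaves $I$. This
applies to $t_0$ too. Perturb by \eqref{wells} with $Z=\{t_0\}$. As shown in Step 2,
a new degenerate point near $t_0$ must then be $t_0+o(r)$. But at such a point
$6B+\dot A=2\delta|\psi''(0)|+o(\delta)\ne0$.

In the remaining case there are $\ff^j\to\ff$ with solutions $(\T_j,x_j)$ having gaps
$(s_j,s_j+r)$, where $s_j\to t_0$ and $r=r_j\to0$. We perturb $\ff^j$ so as to hold this
gap in place; facts (a) and (b) apply with $(\T_j,x_j)$ as the old solution. Use the
variable $y=(t-s_j)/r$ and put $\varepsilon=\frac1{10}$. Choose smooth
$U,V:\R\to[0,1]$ with
\begin{align*}
&U=1\text{ on }\{0\}\cup[1,\infty), &&U=0\text{ on }(-\infty,-\varepsilon]\cup[\varepsilon,1-\varepsilon],\\
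&V=1\text{ on }[1+\varepsilon,\infty), &&V=0\text{ on }(-\infty,1].
\end{align*}
Let $y_1$ be the first point of the rescaled $\T_j$ in $[-4\varepsilon,0]$, and let
$W(y)=(y-y_1)^2\chi(y/(4\varepsilon))$. With $\delta\to0$ slowly, perturb by
$$
u=-\delta r^2U(y),\qquad\tilde u=\delta r^2\left(V(y)+W(y)\right).
$$
Up to a bounded constant that does not depend on the time scale,
$(P+\tilde P)/(\delta r^3)$ equals
$$
\Gamma=\int\left[V(y^+)+W(y^+)-U(y^-)\right]dy.
$$
For $\T_j$ we have $\Gamma\le-1+64\varepsilon^3$. The integrands of $P$ and $\tilde P$ are
nonnegative for $|y|\ge2$, so $P,\tilde P\ge-C\delta r^3$ for every time scale. Hence
the factors $1+o(1)$ in (b) are harmless, and new solutions eventually have
$\Gamma\le-1+\varepsilon$.

The integrand of $\Gamma$ is at least $-1$, and it is nonnegative outside
$(-\varepsilon,1+\varepsilon)$. It is therefore negative at some
$y\in[\frac12,1-\varepsilon]$. There $|y^-|<\varepsilon$ and $y^+<1+\varepsilon$. So every
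new solution has a gap $(s',t')$ with
$$
|s'-s_j|<\varepsilon r,\qquad r/2\le t'-s_j\le2r.
$$
Suppose it has a degenerate point $t_*\to t_0$. If $t_*\ge t'$, then $A(t')\ge0$, which
contradicts the second inequality of \eqref{gap}. So $t_*\le s'$, and
Lemma~\ref{lem:geom} with $q=0$ gives $s'-t_*=o(r)$. Thus $t_*$ lies in the region
$|y|<2\varepsilon$, where $\tilde u''=2\delta$. By (a), $6B+\dot A=2\delta+o(\delta)\ne0$
at $t_*$. This contradiction ends the proof.
\end{proof}

\begin{remark}
The perturbations above are small in $C^2$, which is the order of the derivatives
entering \eqref{ratio}. We do not know whether density holds in finer topologies.
\end{remark}

% ------------------------------------------------

\section{Illustrative examples}
\label{sec:examples}

Our first example is a family of regulator problems in which a quantum
transition is forced.

\begin{example}
\label{ex:regulator}
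Let $d=1$ and $x_a<0<x_b$. Let $U>0$ be smooth, with $U''(0)>0$ and $yU'(y)>0$ for
$y\ne0$. With $H$ as in Section~\ref{sec:exist}, minimize
$$
H\left(\int_a^b\left[1+\tfrac12(x^\Delta)^2\right]\Delta t,\
\int_a^bU(x^\sigma)\Delta t,\ \int_a^bU(x^\rho)\nabla t\right).
$$
Solutions exist by Theorem~\ref{thm:exist}, and \eqref{p} reads
$$
\lambda_1x'=p(\tau^-)+\lambda_3mU'(x(\tau^-)),\qquad
p'=\lambda_2U'(x(\tau^+))+\lambda_3U'(x(\tau^-)).
$$
The functions $x$ and $p$ have no common zero in $\T$, since Gronwall's inequality
would then give $x(b)=0$. In particular, $x$ does not vanish identically on a gap.

Adding to $\T$ a point of a gap, with the value of the extended $x$, leaves $\cF_1$
unchanged. If $x$ vanishes inside a gap, adding that zero lowers $\cF_2$ and $\cF_3$.
If $x$ vanishes at an end point of a gap, adding a point at distance $\varepsilon$
from it lowers one of them by at least $c\varepsilon$ and changes the other by
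$O(\varepsilon^2)$. Hence every zero of $x$ is a dense point, at which
$x'=p/\lambda_1\ne0$.

At the last zero $t_0$ we have $p>0$. An earlier, adjacent zero would have $p<0$, which
is impossible because $p'\le0$ between them. So $t_0$ is the only zero, and
$p\ge p(t_0)>0$ everywhere. From \eqref{AB}, $A=\frac12(\lambda_2-\lambda_3)vU'(y)$,
and at $t_0$
$$
\dot A=\tfrac12(\lambda_2-\lambda_3)w^2U''(0),\qquad
B=\tfrac1{12}(\lambda_2+\lambda_3)w^2U''(0).
$$
Suppose $\lambda_2>\lambda_3$; the opposite inequality gives the mirror picture. Then
$t_0$ is a quantum transition. By Theorem~\ref{thm:local}, $\T\cap[a,t_0)$ is a sequence
with $t_0-t_j\sim cq^j$, where
$$
\frac{q(q+2)}{2q+1}=\frac{\lambda_3}{\lambda_2}.
$$
The set $\T\cap[t_0,b]$ is a finite union of intervals and points, starting with an
interval. For linear $H$, the ratio $q$ does not depend on $U$, on the horizon or on the
boundary values, and every $q\in(0,1)$ occurs. The weights $\lambda_2=8$, $\lambda_3=5$
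of the Introduction give $q=\frac12$. By Theorem~\ref{thm:stable}, for linear $H$ with
$\lambda_2\ne\lambda_3$ a quantum transition persists for all nearby integrands in $\cD$.
\end{example}

Next we realize the power laws of Theorem~\ref{thm:local}, and show that smoothness
cannot replace analyticity in Corollary~\ref{cor:analytic}.

\begin{example}
Let $\varphi\ge0$ be smooth on $[0,1]$, with $\varphi(0)=0$ and $\varphi'<1$, and put
$\psi(t)=t-\varphi(t)$. Consider
$$
\cL=\int_0^1(x^\Delta-t)^2\Delta t+\int_0^1(x^\nabla-\psi(t))^2\nabla t,\qquad x(0)=0.
$$
We have $\cL=0$ exactly when $x'=\tau^-=\psi(\tau^+)$ almost everywhere. For the time
scale, this means that every gap has the form $(\psi(t),t)$ and that
$\T\cap\{\varphi>0\}$ is null. We prescribe for $x(1)$ the value given by one such pair.

If $\varphi=t^K/(2K)$ with an integer $K\ge2$, the optimal time scale is unique. It
consists of $0$ and the iterates of $1$ under $\psi$, and $t_j\sim cj^{-1/(K-1)}$.

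Now let $\mathbb{K}\subset[0,1]$ be any closed set containing $0$ and $1$, and let $\varphi$
vanish exactly on $\mathbb{K}$, to infinite order. Every optimal time scale consists of
$\mathbb{K}$ and one two-sided orbit of $\psi$ in each gap of $\mathbb{K}$. Its set of
non-isolated points is $\mathbb{K}$, although $B=\frac12$ there.
\end{example}

The last example shows that the condition $(A,\dot A,B)\ne0$ is needed in
Corollary~\ref{cor:analytic}, even when the solution is unique.

\begin{example}
Let $d=2$, $[a,b]=[0,1]$, $\cL=\cF_1+\cF_2$, $x(0)=0$ and $x(1)=(\frac9{32},\frac{23}{64})$.
The delta integrand is $f_1=(v_2-t)^2$, and the nabla integrand is
$$
f_2=(v_1+v_2-t)^2+\varepsilon\sin^2(t-v_2)
\left[\sin^2(t-2v_2)+\sin^2\left(y_1-\tfrac1{32}t^2\right)\right].
$$
For small $\varepsilon>0$, $L_{vv}$ is uniformly positive definite. We have $\cL=0$ exactly
when $x_2'=\tau^-$, $x_1'=m$, and every gap has the form $(s,2s)$ with $x_1(s)=s^2/8$.
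Then $x_1(2s)=9s^2/8$, and $x_1$ is constant between consecutive gaps. The value of
$x_1(1)$ forces the last gap to be $(\frac12,1)$, and each gap $(s,2s)$ is preceded by
$(s/3,2s/3)$. The resulting pair satisfies both boundary conditions. Hence the unique
optimal time scale is
$$
\T=\{0,1\}\cup\bigcup_{j\ge1}\left[3^{-j},\tfrac12\,3^{1-j}\right],
$$
which has infinitely many intervals.
\end{example}

% ------------------------------------------------

\end{document}
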